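# Dimension-Free Commuting Approximation of Exponentially Many Macroscopic Observables

Claude

*Autonomous unpublished manuscript*

## Abstract

A *macroscopic observable* is the average of a one-site observable over $n$ identical quantum systems. Von Neumann proposed in 1929 that such observables can be replaced by nearby ones that commute exactly. Ogata proved this for a fixed list in a fixed local dimension, with no bound on $n$.

We determine how many sites are needed, up to factors logarithmic in the accuracy alone. For any $M$ Hermitian contractions in any finite local dimension, the macroscopic observables are within $\varepsilon$ in operator norm of commuting Hermitian matrices on the same space once $n$ reaches
$$
O\!\left(\frac{\log(M/\varepsilon)\,\log^2(1/\varepsilon)}{\varepsilon^2}\right).
$$
Conversely, $\Omega(\varepsilon^{-2}\log(2+M\varepsilon^2))$ sites are necessary. At fixed small accuracy the answer is therefore $\Theta(\log M)$, a factor $\log M$ below the best dimension-free bound for shadow tomography.

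The proof starts from the recovery measurement of Jeronimo, Huang and Liu. We use it to enlarge an arbitrary permutation-invariant state, and iteration yields a calibrated estimator for entangled inputs. A minimax argument turns this estimator into a measurement whose outcomes carry entropy certificates. The certificates leave enough unused dimension to remove every ancilla.

## 1 Introduction

Let $\mathcal H=\mathbb C^d$, and let $E_1,\dots,E_M$ be Hermitian operators on $\mathcal H$ of norm at most one. For a set $R$ of sites of $\mathcal H^{\otimes n}$, let $\bar E^R$ denote the average of the copies of $E$ on the sites in $R$. The macroscopic observables of the list are
$$
A_j:=\bar E_j^{\{1,\dots,n\}},\qquad 1\le j\le M .
$$
Their commutators have norm at most $2/n$. Von Neumann [vN29] based his notion of a macrostate on the premise that observables of this kind can be rounded to commuting ones.

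**Definition 1.1 (Commuting approximation).** The list $E_1,\dots,E_M$ is *$\varepsilon$-classical on $n$ sites* if there are pairwise commuting Hermitian operators $Y_1,\dots,Y_M$ on $\mathcal H^{\otimes n}$ with
$$
\max_{j}\|Y_j-A_j\|\le\varepsilon .
$$

The norm is the operator norm, so the approximation holds for every state, however entangled. The $Y_j$ act on the original space, with no ancilla. Small commutators do not suffice for this, since three almost commuting Hermitian matrices can be far from every commuting triple [Dav85].

### 1.1 Our result

**Theorem 1.2 (Dimension-free commuting approximation).** There is a universal constant $C$ such that, for every $d$, $M$ and $0<\varepsilon\le1$, every list of $M$ Hermitian contractions on $\mathbb C^d$ is $\varepsilon$-classical on $n$ sites whenever
$$
n\ \ge\ n_0(M,\varepsilon):=C\,\varepsilon^{-2}\log(2M/\varepsilon)\log^2(2/\varepsilon).
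$$

**Theorem 1.3 (Lower bound).** Let $M\ge2$ and $0<\varepsilon\le1/9$. If $M$ pairwise anticommuting Hermitian unitaries are $\varepsilon$-classical on $n$ sites, then $n\ge c\,\varepsilon^{-2}\log(2+M\varepsilon^2)$ for a universal $c>0$.

Thus the best uniform error is $\sqrt{(\log M)/n}$, up to powers of $\log(n/\log M)$. At fixed small accuracy, any $e^{cn}$ macroscopic observables can be made to commute, while some lists of $e^{Cn}$ cannot.

The logarithmic dependence on $M$ lets us treat entire linear spaces of observables. The independence of $d$ lets us treat interacting lattice systems, by regarding a large block as one site.

**Corollary 1.4.** Let $\mathcal E$ be a real $p$-dimensional space of Hermitian operators on $\mathcal H$, and let $n\ge n_0(5^p,\varepsilon/4)$. Then $\mathcal H^{\otimes n}$ has an orthonormal basis in which, for every $E\in\mathcal E$, the off-diagonal part of $\bar E^{\{1,\dots,n\}}$ has norm at most $\varepsilon\|E\|$.

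**Corollary 1.5.** Let $\Lambda\subset\mathbb Z^\nu$ be a cube of spins of any finite dimension. Let $h_1,\dots,h_M$ be Hermitian contractions supported on a cube of side $R$, and let $H_j$ be $|\Lambda|^{-1}$ times the sum of the translates of $h_j$ inside $\Lambda$. If $|\Lambda|\ge C_\nu(R/\varepsilon)^\nu n_0(M,\varepsilon)$, then $H_1,\dots,H_M$ are within $\varepsilon$ of commuting Hermitian operators.

Theorem 1.2 also gives a structural form of dimension-free shadow tomography. Measuring the $Y_j$ on $\rho^{\otimes n}$ produces values with
$$
\mathbb E\,(y_j-\operatorname{Tr}\rho E_j)^2\le(\varepsilon+n^{-1/2})^2\qquad\text{for each }j.
$$
Coordinatewise medians of $O(\log(M/\delta))$ repetitions recover the theorem of [JHL26], up to powers of $\log(1/\varepsilon)$, from one fixed projective measurement.

We do not remove these repetitions, so whether shadow tomography is possible with $O(\varepsilon^{-2}\log M)$ copies remains open. We also do not close the logarithmic gap between Theorems 1.2 and 1.3, and we make no claim of computational efficiency.

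### 1.2 Relation to previous work

**Macroscopic observables.** Ogata [Oga13] proved that every fixed list is $\varepsilon$-classical for large $n$. Her theorem is used, for example, to construct microcanonical subspaces for noncommuting charges [YFOW16], but its proof gives no rate. Herrera [Her22] obtained explicit rates for $d=2$: $n^{-1/7}$ constructively, and $n^{-1/5}$ using [KS16]. For $M=2$, the optimal form [KS16] of Lin's theorem [Lin97] gives $O(n^{-1/2})$, which is better than our bound by logarithmic factors. Hastings [Has09] constructs a joint POVM for several almost commuting operators. A POVM alone does not give commuting operators on the same space.

**Shadow tomography.** Aaronson [Aar18] introduced the problem. Jeronimo, Huang and Liu [JHL26], and independently Grewal, Pelecanos, Spilecki, Tang and Wright [GPS+26], proved the dimension-free bound $O(\varepsilon^{-2}\log M\log(M/\delta))$. Both treat independent copies and pass from priors to the worst case by minimax. We use the same passage. Fawzi, Kueng, Markham and Oufkir [FKMO24] study learning from correlated copies, with dimension-dependent overheads.

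**Recovery measurement.** Our starting point, Lemma 2.1, is the argument of [JHL26, Section 4], which rests on the universal recovery theorem [JRS+18]. Applying the chain rule across sites is familiar from de Finetti theorems [BH13]. The map $\mathcal K$ of Section 2.2 is a rotated version of the conditional-state map of [LS13]. The new step is to compose it with itself and iterate.

**Entropy and absorption.** The idea that entropy gaps provide the room needed for exact commutation is Ogata's. Lemma 5.3 is an elementary quantitative version of the absorption lemma of [EGLP96], which she also uses. Lemma 4.1 is a lattice version of $\ell_1$-regularized maximum entropy [DPS07].

### 1.3 Proof roadmap and organization

Section 2 extends the recovery measurement to arbitrary symmetric states. The resulting prediction for an unmeasured site is *calibrated*: it equals the true conditional state of that site. Section 3 deduces that conditional means are accurate and conditional variances are small, even for an observable chosen in correlation with the input.

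Section 4 converts these statistics into a sparse Gibbs state that can be tested on other sites. A chain of tests gives a measurement whose effects have trace well below the dimension of the corresponding macrostates. Section 5 uses the spare dimension to prove Theorem 1.2. Section 6 proves the lower bound and the corollaries.

**Conventions.** Logarithms are natural, and $C,c$ are universal positive constants that may change between occurrences. We write $\operatorname{tr}$ for the normalized trace, $S$ for von Neumann entropy, and $\mathbf 1[\cdot]$ for a spectral projection. A *sub-POVM* is a finite family of positive operators with sum at most $I$.

An operator is *symmetric* if it commutes with all permutations of the sites, and $\xi^{(t)}$ is the marginal of $\xi$ on the first $t$ sites. Let $\xi\succeq0$ be symmetric, let $E$ be a Hermitian contraction, and let $R,R'$ each contain at least $q$ sites. Then
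$$
\operatorname{Tr}\xi\,\mathbf 1\big[|\bar E^R-\bar E^{R'}|>u\big]\le4e^{-qu^2/8}\operatorname{Tr}\xi,
\qquad
\operatorname{Tr}\xi\,(\bar E^R-\bar E^{R'})^2\le\frac4q\operatorname{Tr}\xi. \tag{1}
$$
To see this, measure $E$ on every site and condition on the multiset of outcomes. Each average is then a sample mean without replacement, and [Hoe63, Theorems 2 and 4] apply.

## 2 Symmetric states and calibrated recovery

### 2.1 Recovering a label

In this section the one-site space is an arbitrary finite-dimensional space $\mathcal G$. A *labelled state* on $N$ sites is a family $(\omega_a)_{a=1}^k$ of symmetric positive operators on $\mathcal G^{\otimes N}$ whose sum $\omega$ has trace one. We identify any family $(\xi_a)$ with $\sum_a|a\rangle\langle a|\otimes\xi_a$, and call the label register $J$.

We use the Bures distance $d_B(\rho,\sigma)=(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$. It is a metric that contracts under channels, and its square is jointly convex and at most $\|\rho-\sigma\|_1$. Contraction under a two-outcome measurement gives
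$$
\big|\sqrt{\operatorname{Tr}B\rho}-\sqrt{\operatorname{Tr}B\sigma}\big|\le d_B(\rho,\sigma)\qquad(0\preceq B\preceq I). \tag{2}
$$

Let $\beta_0(u)=\frac{\pi}{2(\cosh\pi u+1)}$, which is an even probability density. With powers taken on the support, define
$$
\mathcal J_t(\xi):=\int_{\mathbb R}\beta_0(u)\,(\omega^{(t)})^{-(1+iu)/2}\,\xi\,(\omega^{(t)})^{-(1-iu)/2}\,du .
$$

**Lemma 2.1.** For a labelled state on $N\ge T$ sites, put
$$
\xi_a:=\frac1T\sum_{t=0}^{T-1}\operatorname{Tr}_{1,\dots,t}\big[(\mathcal J_t(\omega_a^{(t)})\otimes I)\,\omega^{(t+1)}\big].
$$
Then $d_B\big((\omega_a^{(1)}),(\xi_a)\big)\le\sqrt{(\log k)/T}$.

*Proof.* The recovery theorem [JRS+18, Theorem 2.1 and Remark 2.2] implies that every state $\Omega_{JKQ}$ satisfies
$$
\Big\|\sqrt{\Omega_{JKQ}}\sqrt{(\mathcal R\otimes\mathrm{id})(\Omega_{KQ})}\Big\|_1\ge e^{-I(J:Q\mid K)/2},
$$
where
$$
\mathcal R(X)=\int\beta_0(u)\,\Omega_{JK}^{(1-iu)/2}\Omega_K^{-(1-iu)/2}X\,\Omega_K^{-(1+iu)/2}\Omega_{JK}^{(1+iu)/2}\,du .
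$$
Let $K$ be the first $t$ sites and $Q$ the next site. Applying $\mathcal R$ and discarding $K$ is the measurement with effects $\mathcal J_t(\omega_a^{(t)})$. Singular marginals are treated in [JHL26, Section 4.2 and Appendix B].

Hence the family formed by the $t$-th summands has squared Bures distance at most $I(J:Q_{t+1}\mid Q_1\cdots Q_t)$ from $(\omega_a^{(1)})$. These quantities sum to at most $\log k$ by the chain rule. Convexity of $d_B^2$ completes the proof. ∎

### 2.2 Symmetric doubling

For a mixture of tensor powers, one can estimate the underlying state and prepare more copies of it. A general symmetric state has no underlying state to estimate. The next lemma is a substitute.

**Lemma 2.2.** Let $(\omega_a)$ be a labelled state on $T+m$ sites, where $T\le m$. There is a channel $\Phi$ from the first $T$ sites to $m$ new sites such that $\tau_a:=(\Phi\otimes\mathrm{id})(\omega_a)$ has the following properties.

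1. Each $\tau_a$ is invariant under permutations of the $m$ new sites, and under permutations of the $m$ old sites.
2. The sum $\tau=\sum_a\tau_a$ is invariant under exchanging the new sites with the old sites.
3. The marginal of $(\tau_a)$ on one new site is within Bures distance $2\sqrt{(\log k)/T}$ of $(\omega_a^{(1)})$.

*Proof.* For an operator $\xi$ on $T$ sites, put
$$
\mathcal J(\xi):=\frac1T\sum_{t=0}^{T-1}\mathcal J_t(\xi^{(t)})\otimes I^{\otimes(T-t)},
\qquad
\mathcal K(\xi):=\operatorname{Tr}_{1,\dots,T}\big[(\mathcal J(\xi)\otimes I^{\otimes m})\,\omega\big].
$$
The map $\mathcal J$ is completely positive. The map $G\mapsto\operatorname{Tr}_{1,\dots,T}[(G\otimes I)\omega]$ is a transposition followed by the completely positive map with Choi matrix $\omega$. Placing a completely positive map between two transpositions gives a completely positive map. Therefore
$$
\Phi(\xi):=\mathcal K\big(\mathcal K(\xi)^{(T)}\big)
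$$
is completely positive, although $\mathcal K$ need not be.

Let $P_t$ project onto the support of $\omega^{(t)}$. Then $\operatorname{Tr}\mathcal K(\xi)=\frac1T\sum_t\operatorname{Tr}P_t\xi^{(t)}$ and $\mathcal K(\omega^{(T)})=\omega^{(m)}$. So $\Phi$ does not increase trace, and it preserves trace on the support of $\omega^{(T)}$. Complete it to a channel without changing it on that support. All outputs of $\mathcal K$ are symmetric, which gives property 1.

For an operator $A$ on $m$ sites, let $\omega[A]$ be the partial trace of $(I\otimes A)\omega$ over those sites. Since $\beta_0$ is even, $\operatorname{Tr}[\eta\,\mathcal J(\xi)]=\operatorname{Tr}[\xi\,\mathcal J(\eta)]$. Thus $\operatorname{Tr}[B\,\mathcal K(\xi)]=\operatorname{Tr}[\xi\,\mathcal J(\omega[B])]$, and
$$
\operatorname{Tr}[(B\otimes A)\tau]
=\operatorname{Tr}\big[B\,\Phi(\omega[A])\big]
=\operatorname{Tr}\big[\big(\mathcal J(\omega[A])\otimes\mathcal J(\omega[B])\big)\,\omega^{(2T)}\big].
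$$
The last expression is symmetric in $A$ and $B$. This is property 2.

The operators $\tilde\omega_a:=\mathcal K(\omega_a^{(T)})$ form a labelled state on $m\ge T$ sites, and their one-site marginals are the $\xi_a$ of Lemma 2.1. Their sum is $\omega^{(m)}$, so they define the same maps $\mathcal J_t$. Applying Lemma 2.1 to $(\omega_a)$ and then to $(\tilde\omega_a)$ proves property 3. ∎

### 2.3 Iteration

Let $(F_y)$ be a POVM on the first $N-1$ sites of a labelled state. Write $p(a,y):=\operatorname{Tr}F_y\omega_a^{(N-1)}$. Let $\rho_y$ be the state of the last site under $\omega$, conditioned on $y$ but not on the label.

**Proposition 2.3 (Calibrated recovery).** Every labelled state on $N$ sites with $k\ge2$ labels admits such a POVM with
$$
d_B\Big((\omega_a^{(1)})_a,\ \big(\textstyle\sum_yp(a,y)\rho_y\big)_a\Big)\le C\sqrt{\frac{\log k}{N}} .
$$

*Proof.* Fix $\mathcal G$ and $k$. Let $e(N)$ be the supremum over labelled states of the infimum of this distance over POVMs.

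We first check that $e(N)\to0$, at a rate that may depend on $\mathcal G$. Apply a fixed informationally complete POVM to each site, with outcomes $X_1,X_2,\dots$. Some $t<N$ has $I(J:X_{t+1}\mid X_1\cdots X_t)\le(\log k)/N$. Take $y=(X_1,\dots,X_t)$, and let $\rho_{a,y}$ be the state of the last site given both $a$ and $y$. Pinsker's inequality and injectivity of the measurement give
$$
\sum_{a,y}p(a,y)\|\rho_{a,y}-\rho_y\|_1\le C_{\mathcal G}\sqrt{(\log k)/N},
$$
which proves the claim.

Now let $N$ exceed a large universal constant. Put $T=\lfloor N/8\rfloor$, $m=N-T$ and $N'=\lceil5N/4\rceil$, and apply Lemma 2.2. Draw a word in $\{\text{old},\text{new}\}^{N'}$ uniformly among those using each letter at most $m$ times. This restriction excludes a fraction $O(e^{-cN})$ of all words. Fill $N'$ slots with distinct sites of the indicated kinds, then discard the word and the unused sites.

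By property 1, the result is a labelled state $(\omega'_a)$ on $N'$ sites. Its one-site marginal is the average of the old and new marginals. By property 3, it is within $2\sqrt{(\log k)/T}$ of $(\omega_a^{(1)})$.

Let $(F'_y)$ be any POVM for $(\omega'_a)$, with probabilities $p'(a,y)$ and conditional states $\rho_y$. We implement it on the original system as follows. Draw the word conditioned on its last letter being "old", put site $N$ in the last slot, and apply $F'$ to the other slots. This defines a POVM $(F_y)$ on the first $N-1$ original sites.

By property 2, the unlabelled state of the slots is the same whether the last letter is "old" or "new". It therefore equals $\sum_a\omega'_a$, and the conditional state of site $N$ is exactly $\rho_y$. Conditioning on the last letter changes the law of the other letters by $O(e^{-cN})$ in total variation. Hence $\sum_{a,y}|p(a,y)-p'(a,y)|=O(e^{-cN})$. The triangle inequality gives
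$$
e(N)\le e(\lceil5N/4\rceil)+C\sqrt{(\log k)/N}.
$$
Iterate this inequality and use $e(N)\to0$. The errors are bounded by a geometric series, and $C_{\mathcal G}$ does not enter. For bounded $N$ the proposition follows from $d_B\le\sqrt2$. ∎

## 3 Conditional means and variances

From here through Section 5, fix $0<\varepsilon\le1/10$. We will prove Theorem 1.2 with error $C\varepsilon$, which suffices after rescaling. Replacing $E_j$ by $(E_j-\operatorname{tr}E_j)/2$, we also assume that each $E_j$ is traceless. For a sufficiently large universal $C_1$, put
$$
L:=\log(2/\varepsilon),\qquad m(r):=C_1r^{-2}L^2\log(2M/\varepsilon)\qquad(\varepsilon\le r\le1).
$$

**Lemma 3.1.** Let $(\omega_0,\omega_1,\dots,\omega_M)$ be a labelled state on disjoint sets $U$ and $H$, each with at least $m(r)$ sites. There is a POVM $(F_y)$ on $U$ with the following property. Let $\mu_y$ be the conditional state of $H$ under $\omega=\sum_j\omega_j$. Let $z_j(y)$ and $s_j(y)^2$ be the mean and variance of $\bar E_j^H$ in $\mu_y$. Then
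$$
\sum_{j=1}^M\sum_y\operatorname{Tr}\omega_j\Big(F_y\otimes\big[(\bar E_j^H-z_j(y))^2+s_j(y)^2\big]\Big)\le Cr^2 .
$$

*Proof.* We apply Proposition 2.3 to bundles of sites of random size, so that one measurement controls deviations on every scale.

*Scales and labels.* Put $u_i^2:=32L\,2^{-i}$, and let $i_*$ be the first index with $u_{i_*}\le r$. Then
$$
u_{i_*}>r/\sqrt2,\qquad q:=2^{i_*}\in[32L/r^2,\,64L/r^2],\qquad i_*+1\le CL .
$$
By (1), two averages over at least $2^i$ sites differ by more than $u_i$ with probability at most $\varepsilon^4$.

Choose $R_0\subset H$ of size $q$. For $j\ge1$, split $\omega_j$ according to the value $v$ of $\bar E_j^{R_0}$, rounded to the nearest multiple of $r$. Then trace out $R_0$. This gives a labelled state on the other sites, with labels $0$ and $(j,v)$. There are at most $k:=\lceil6M/\varepsilon\rceil$ labels.

*Bundles.* Let $\mathcal G=\bigoplus_{i=0}^{i_*}\mathcal H^{\otimes2^i}$, and let $\pi_i$ be the distribution on $\{0,\dots,i_*\}$ proportional to $2^{-i}$. Put $N:=\lceil r^{-2}L\log k\rceil$ and draw $N$ independent indices from $\pi$. The sizes $2^i$ are at most $q$, and their expected sum is at most $N(i_*+1)\le m(r)/2$. By the Chernoff bound, the sum exceeds $m(r)$ with probability at most $e^{-m(r)/(6q)}\le\varepsilon^4$.

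Condition on the sum not exceeding $m(r)$, and fill $N$ bundles of these sizes with distinct sites. We obtain a labelled state on $\mathcal G^{\otimes N}$. By symmetry, we may take the first $N-1$ bundles from $U$ and the last from $H\setminus R_0$.

Proposition 2.3 now gives a POVM $(F_y)$ on $U$, with probabilities $p(a,y)$ and conditional bundle states $\rho_y$. Put $\rho'_y:=\bigoplus_i\pi_i\,\mu_y^{(2^i)}$. Resampling the last index independently from $\pi$ changes the law of the indices by at most $2\varepsilon^4$ in total variation. Hence
$$
\sum_{a,y}p(a,y)\|\rho_y-\rho'_y\|_1\le4\varepsilon^4 .
$$

*Deviations.* Define effects on $\mathcal G$ by $B_0:=0$ and
$$
B_{(j,v)}:=\bigoplus_i\mathbf 1\big[|\bar E_j^{\{1,\dots,2^i\}}-v|>2u_i\big].
$$
On the true labelled bundle, the effect $\sum_a|a\rangle\langle a|\otimes B_a$ has probability at most $\varepsilon^4$. Since $\varepsilon^4\le r^2/L$, Proposition 2.3 and (2) give
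$$
\sum_{a,y}p(a,y)\operatorname{Tr}\rho'_yB_a\le Cr^2/L. \tag{3}
$$

For $|x|\le1$ we have $|x-v|\le3u_0$, and therefore
$$
(x-v)^2\le9r^2+9\sum_{i=1}^{i_*}u_{i-1}^2\,\mathbf 1[|x-v|>3u_i].
$$
Apply this to $\bar E_j^H$ in the symmetric state $\mu_y$. By (1), the $i$-th indicator has expectation at most $\varepsilon^4$ plus the expectation of the $i$-th summand of $B_{(j,v)}$ in $\mu_y^{(2^i)}$. Using $u_{i-1}^2\le128L\pi_i$, we obtain
$$
s_j(y)^2+(z_j(y)-v)^2=\operatorname{Tr}\mu_y(\bar E_j^H-v)^2\le Cr^2+CL\operatorname{Tr}\rho'_yB_{(j,v)} .
$$
By (3), the sum of the left side against $p((j,v),y)$ is at most $Cr^2$.

Finally, $v$ is a function of $\bar E_j^{R_0}$ and commutes with $\bar E_j^H$. By (1), $\sum_j\operatorname{Tr}\omega_j(\bar E_j^H-v)^2\le Cr^2$. The inequality $(x-z)^2\le2(x-v)^2+2(v-z)^2$ completes the proof. ∎

## 4 Worst-case measurements with entropy certificates

### 4.1 Sparse Gibbs states

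For $w\in\mathbb R^M$, write $w\cdot E=\sum_jw_jE_j$ and define
$$
\sigma_w:=\frac{e^{w\cdot E}}{\operatorname{Tr}e^{w\cdot E}},\qquad
\psi(w):=\log\operatorname{tr}e^{w\cdot E},\qquad
\theta_j(w):=\operatorname{Tr}\sigma_wE_j .
$$
The function $\psi$ is convex and nonnegative, with $\nabla\psi=\theta$ and $\theta(0)=0$. Duhamel's formula and Hölder's inequality give $\partial_j^2\psi\le1$. The entropy deficit
$$
D(w):=\log d-S(\sigma_w)=w\cdot\theta(w)-\psi(w)
$$
satisfies
$$
0\le D(w)\le\|w\|_1,\qquad D(w')\ge D(w)-w\cdot(\theta(w)-\theta(w')). \tag{4}
$$
The second inequality is the tangent inequality for $\psi$ at $w'$.

For a set $R$ of sites, define the test
$$
\Pi^R(w,r):=\mathbf 1\big[\,w\cdot\bar E^R\ge w\cdot\theta(w)+r\|w\|_1\big].
$$
Markov's inequality for $e^{|R|\,w\cdot\bar E^R}$ shows that the test certifies an entropy deficit:
$$
\operatorname{tr}\Pi^R(w,r)\le\exp\big(-|R|\,(D(w)+r\|w\|_1)\big). \tag{5}
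$$
Our measurements will have outcomes in the finite set
$$
\mathcal W:=\{w\in\varepsilon\mathbb Z^M:\ \|w\|_1\le(\log d)/\varepsilon\}.
$$

**Lemma 4.1.** Let $z_j=\operatorname{Tr}\rho E_j$ for a state $\rho$, and let $t_j\ge\varepsilon$. Some $w\in\mathcal W$ satisfies
$$
|z_j-\theta_j(w)|\le t_j+\varepsilon\ \text{ for all }j,
\qquad
w\cdot(z-\theta(w))\ge\sum_j(t_j-\varepsilon)|w_j| .
$$

*Proof.* Consider $f(w)=w\cdot z-\psi(w)-\sum_jt_j|w_j|$ on $\varepsilon\mathbb Z^M$. We have $f(0)=0$ and $f(w)\le\log d-\varepsilon\|w\|_1$, so the maximum is attained at some $w\in\mathcal W$.

Changing $w_j$ by $\pm\varepsilon$ cannot increase $f$. Since $\partial_j^2\psi\le1$, this gives
$$
\pm\varepsilon(z_j-\theta_j(w))-\varepsilon^2/2-\varepsilon t_j\le0 .
$$
If $w_j\ne0$, the step towards zero reduces the penalty, and gives $\operatorname{sgn}(w_j)(z_j-\theta_j(w))\ge t_j-\varepsilon/2$. Multiply by $|w_j|$ and sum over $j$. ∎

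### 4.2 Minimax

**Proposition 4.2.** Let $\varepsilon\le r\le1$ and $0<\delta<1$. Let $U$ have an even number of sites, at least $2m(r)$. There is a sub-POVM $(F_w)_{w\in\mathcal W}$ on $U$ with the following properties. For every further set $R$ of at least $m(r)$ sites and every symmetric state $\omega$ on $U\cup R$:

1. $\sum_w\operatorname{Tr}\omega\,(F_w\otimes I)\ge1-2\delta$;
2. $\sum_w\operatorname{Tr}\omega\,\big(F_w\otimes(\bar E_j^R-\theta_j(w))^2\big)\le Cr^2/\delta$ for each $j$;
3. $\sum_w\operatorname{Tr}\omega\,\big(F_w\otimes(I-\Pi^R(w,r))\big)\le\varepsilon^4$.

*Proof.* Split $U$ into halves $U'$ and $U''$. For a POVM $(F'_w)_{w\in\mathcal W}$ on $U'$ and a labelled state $(\omega_0,\dots,\omega_M)$ on $U$, put
$$
\begin{aligned}
\mathrm{rej}&:=\sum_w\operatorname{Tr}\omega_0\big(F'_w\otimes(I-\Pi^{U''}(w,2r))\big),\\
\mathrm{err}&:=\sum_{j=1}^M\sum_w\operatorname{Tr}\omega_j\big(F'_w\otimes(\bar E_j^{U''}-\theta_j(w))^2\big).
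\end{aligned}
$$

Given the labelled state, apply Lemma 3.1 to $U'$ and $U''$. On outcome $y$, report the vector $w$ that Lemma 4.1 provides for $z(y)$ with
$$
t_j=s_j(y)/\sqrt\delta+2r+\varepsilon .
$$
That lemma applies because $z(y)$ is the expectation vector of the state $\mu_y^{(1)}$. Since $|z_j-\theta_j(w)|\le s_j/\sqrt\delta+4r$, Lemma 3.1 gives $\mathrm{err}\le C_2r^2/\delta$ for a universal $C_2$.

In the state $\mu_y$, the observable $w\cdot\bar E^{U''}$ has standard deviation at most $\sum_j|w_j|s_j$. Its mean is at least
$$
w\cdot\theta(w)+2r\|w\|_1+\delta^{-1/2}\sum_j|w_j|s_j .
$$
By Chebyshev's inequality, the test fails in $\mu_y$ with probability at most $\delta$. As $\mu_y$ is the true conditional state and $\omega_0\preceq\sum_j\omega_j$, we get $\mathrm{rej}\le\delta$.

Thus every labelled state has a response whose payoff
$$
\frac{\mathrm{rej}}{2\delta}+\frac{\delta\,\mathrm{err}}{2C_2r^2}
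$$
is at most one. The payoff is bilinear, and both strategy sets are compact and convex. By the minimax theorem [Sio58], one POVM $F'$ has payoff at most one against every labelled state. Put all weight on a single label. It follows that, for every symmetric state, the rejection probability is at most $2\delta$ and each mean-square error is at most $2C_2r^2/\delta$.

Set $F_w:=F'_w\otimes\Pi^{U''}(w,2r)$. Property 1 is immediate. For property 2, use $F_w\preceq F'_w\otimes I$ and compare $\bar E_j^R$ with $\bar E_j^{U''}$ by (1).

For property 3, the test with $w=0$ never fails. Condition on an outcome $w\neq0$ of $F'$, which leaves a symmetric state on $U''\cup R$. If the test on $U''$ passes and the test on $R$ fails, the two averages of $w\cdot E/\|w\|_1$ differ by more than $r$. By (1), this has probability at most $4e^{-m(r)r^2/8}\le\varepsilon^4$. ∎

### 4.3 Certifying the measured sites

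Proposition 4.2 certifies sites that have not been measured. We need a certificate for almost all $n$ sites, including the constant fraction that is measured. We therefore test each block before measuring it, using a coarser estimate from a smaller block.

**Theorem 4.3.** If $n\ge Cm(\varepsilon)$, there is a sub-POVM $(N_w)_{w\in\mathcal W}$ on $\mathcal H^{\otimes n}$ such that
$$
\sum_wN_w\succeq\tfrac12I, \tag{6}
$$
$$
\sum_w(A_j-\theta_j(w))\,N_w\,(A_j-\theta_j(w))\preceq C\varepsilon^2I\quad\text{for each }j, \tag{7}
$$
$$
\operatorname{Tr}N_w\le\exp\big(nS(\sigma_w)-\tfrac12n\varepsilon\|w\|_1\big)\quad\text{for each }w. \tag{8}
$$

*Proof.* Let $\ell$ be the largest integer with $4^\ell\varepsilon\le1$. For $0\le l\le\ell$, put
$$
r_l=4^l\varepsilon,\qquad\delta_l=2^{-l}/100,\qquad\lambda_l=C_3r_l/\delta_l,
$$
where $C_3$ is a large universal constant. Let $m_\ell$ be the least even integer at least $2m(r_\ell)$, and let $m_l=16^{\ell-l}m_\ell$. Then
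$$
m_l\ge2m(r_l),\qquad m_0\le4m(\varepsilon),\qquad m_\ell\le16\varepsilon^2m_0 .
$$
Choose disjoint blocks $U_l$ of sizes $m_l$, and let $U_{-1}=H$ be the set of remaining sites. Let $F^l$ be the sub-POVM of Proposition 4.2 on $U_l$, with parameters $r_l,\delta_l$.

For $l=\ell,\dots,0$, the procedure measures $U_l$ with $F^l$ to obtain $w_l$. It then applies the test
$$
\Pi_{l-1}:=\Pi^{U_{l-1}}(w_l,r_l)
$$
to the next block. It aborts if a measurement gives no outcome or a test fails. For a transcript $\mathbf w=(w_\ell,\dots,w_0)$, the Kraus operators with and without the tests are
$$
K_{\mathbf w}=\sqrt{F^\ell_{w_\ell}}\otimes\bigotimes_{l=0}^{\ell-1}\Big(\sqrt{F^l_{w_l}}\,\Pi_l\Big)\otimes\Pi_{-1},
\qquad
K^0_{\mathbf w}=\bigotimes_{l=0}^{\ell}\sqrt{F^l_{w_l}}\otimes I_H .
$$
Call $\mathbf w$ *consistent* if
$$
w_0\cdot(\theta(w_0)-\theta(w_l))\le\lambda_l\|w_0\|_1\qquad(1\le l\le\ell).
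$$
Let $N_w$ be the sum of $K_{\mathbf w}^\dagger K_{\mathbf w}$ over consistent transcripts with $w_0=w$, averaged over all permutations of the $n$ sites. These operators form a sub-POVM. The left sides of (6) and (7) are symmetric, so it suffices to check those inequalities on a symmetric state $\omega$.

*The tests are gentle.* Regard $K=(K_{\mathbf w})$ and $K^0=(K^0_{\mathbf w})$ as column operators. Their difference telescopes into $\ell+1$ terms. Up to sign, the term for $l$ runs the procedure without tests through block $U_l$, applies $I-\Pi_{l-1}$, and then applies a contraction. By property 3, every symmetric $\xi\succeq0$ of trace at most one satisfies
$$
\|(K-K^0)\sqrt\xi\|_2\le(\ell+1)\varepsilon^2\le\varepsilon. \tag{9}
$$

*Proof of (6).* Run the procedure without tests. Some block gives no outcome with probability at most $\sum_l2\delta_l$. Now measure $w_0\cdot\bar E^H$. The test $\Pi_{-1}$ fails with probability at most $\varepsilon^4$. If it passes and consistency fails at level $l$, then $w_0\ne0$ and
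$$
\frac{w_0}{\|w_0\|_1}\cdot\big(\bar E^H-\theta(w_l)\big)>\lambda_l .
$$
Given $w_0$, the state on $U_l\cup H$ is symmetric. By property 2 and operator convexity of the square, the left side has second moment at most $Cr_l^2/\delta_l$. So this event has probability at most $\delta_l$ when $C_3$ is large.

A consistent transcript therefore occurs with probability at least $1-3\sum_l\delta_l-\varepsilon^4\ge0.9$. By (9), the probability with the tests is at least $(\sqrt{0.9}-\varepsilon)^2\ge1/2$.

*Proof of (7).* Let $\Theta_j$ multiply the component $\mathbf w$ by $\theta_j(w_0)$. It is enough to show
$$
\|(KA_j-\Theta_jK)\sqrt\omega\|_2\le C\varepsilon .
$$
Apply (9) to $\omega$ and to $A_j\omega A_j$, both of which are symmetric. This replaces $K$ by $K^0$ at cost $2\varepsilon$. By (1), we can then replace $A_j$ by $\bar E_j^H$ at cost $2|H|^{-1/2}\le\varepsilon$. Finally, $\bar E_j^H$ commutes with every $K^0_{\mathbf w}$, and property 2 for $F^0$ gives the bound.

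*Proof of (8).* Consider transcripts with $K_{\mathbf w}\ne0$. Then
$$
\operatorname{tr}K_{\mathbf w}^\dagger K_{\mathbf w}
=\left(\operatorname{tr}F^\ell_{w_\ell}\prod_{l=0}^{\ell-1}\frac{\operatorname{tr}(\Pi_lF^l_{w_l})}{\operatorname{tr}\Pi_l}\right)\prod_{l=-1}^{\ell-1}\operatorname{tr}\Pi_l .
$$
The factors in parentheses sum to at most one, as is seen by summing over $w_0$, then $w_1$, and so on. For a consistent transcript with $w_0=w$, (4) gives $D(w_l)\ge D(w)-\lambda_l\|w\|_1$. By (5),
$$
\begin{aligned}
-\log\prod_{l=-1}^{\ell-1}\operatorname{tr}\Pi_l
&\ge|H|\big(D(w)+\varepsilon\|w\|_1\big)+\sum_{l=1}^\ell m_{l-1}\big(D(w)-\lambda_l\|w\|_1\big)\\
&\ge nD(w)+\Big(|H|\varepsilon-m_\ell-\sum_{l=1}^\ell m_{l-1}\lambda_l\Big)\|w\|_1 .
\end{aligned}
$$
Here we used $D(w)\le\|w\|_1$ for the untested block $U_\ell$. We have $m_{l-1}\lambda_l\le C2^{-l}m_0\varepsilon$ and $|H|\ge n-2m_0$. So the last parenthesis is at least $n\varepsilon/2$ when $n\ge Cm(\varepsilon)$. Multiplying the normalized trace by $d^n$ gives (8). ∎

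## 5 From measurements to commuting matrices

Assume $n\ge Cm(\varepsilon)$ with $C$ large, and put $\kappa_w:=\exp(-n\varepsilon\|w\|_1/10)$. With $x=e^{-n\varepsilon^2/10}$,
$$
\sum_{w\in\varepsilon\mathbb Z^M\setminus\{0\}}\kappa_w=\Big(1+\frac{2x}{1-x}\Big)^M-1\le\frac{\varepsilon}{100M}. \tag{10}
$$
This weighted sum does not involve $d$, although the number of outcomes does.

### 5.1 A small dilation

**Lemma 5.1.** There is a finite-dimensional space $\mathcal L=\bigoplus_{w\in\mathcal W}\mathcal L_w$ and an isometry $V:\mathcal H^{\otimes n}\to\mathcal L$ such that the commuting operators $Z_j:=\bigoplus_w\theta_j(w)I_{\mathcal L_w}$ satisfy $\|Z_jV-VA_j\|\le C\varepsilon$. Moreover,
$$
k_w:=\dim\mathcal L_w\le e^{nS(\sigma_w)}\kappa_w^4\qquad(w\ne0).
$$

*Proof.* Let $N'_0=N_0$. For $w\ne0$, obtain $N'_w$ from $N_w$ by setting its eigenvalues below $\kappa_w$ to zero. Let $\mathcal L_w$ be the range of $N'_w$. Then $k_w\le\operatorname{Tr}N_w/\kappa_w$, and (8) gives the dimension bound.

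Let $V_0$ be the column operator $(\sqrt{N'_w})_w$, and let $B=V_0^\dagger V_0$. By (6) and (10), $\frac14I\preceq B\preceq I$. Since $N'_w\preceq N_w$, inequality (7) gives $\|Z_jV_0-V_0A_j\|\le C\varepsilon$. Multiplying by $V_0^\dagger$ and subtracting the adjoint gives $\|[B,A_j]\|\le C\varepsilon$.

The power series of $B^{-1/2}$ in $I-B$ has nonnegative coefficients, and $\|I-B\|\le3/4$. Hence $\|[B^{-1/2},A_j]\|\le4\|[B,A_j]\|$. Take $V=V_0B^{-1/2}$. ∎

### 5.2 Packing approximate eigenvectors

Let $\mathcal S=\bigoplus_{w\ne0}\mathcal L_w$. Every $Z_j$ vanishes on $\mathcal S^\perp$. Put $q=\lceil1/\varepsilon\rceil$ and define the commuting tuple
$$
\Gamma_j:=\bigoplus_{i=1}^q\Big(\frac iq\,Z_j|_{\mathcal S}\ \oplus\ 0_{\mathcal S}\Big).
$$
It samples the path that contracts $Z$ to zero. We show that this entire tuple fits inside the original system.

**Lemma 5.2.** There is an isometry $W:\mathcal S^{\oplus2q}\to\mathcal H^{\otimes n}$ with $\|A_jW-W\Gamma_j\|\le\varepsilon$ for every $j$.

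*Proof.* Fix $w\ne0$ and $t\in[0,1]$. Put $\rho=t\sigma_w+(1-t)I/d$ and $z=t\theta(w)$, so that $z_j=\operatorname{Tr}\rho E_j$. By Hoeffding's inequality,
$$
G:=\frac1M\sum_j\exp\big(n(A_j-z_j)^2/4\big)
$$
has expectation at most $3$ in $\rho^{\otimes n}$. So $Q_{w,t}:=\mathbf 1[G\le6]$ has weight at least $1/2$. By Jensen's inequality, every unit vector $v$ in its range satisfies
$$
\|(A_j-z_j)v\|^2\le4\log(6M)/n\le\varepsilon^2\qquad\text{for all }j. \tag{11}
$$

We have $S(\rho)\ge S(\sigma_w)$, and any two eigenvalues of $\rho$ have ratio at most $e^{2\|w\|_1}$. Thus $-\log\rho$ has variance at most $\|w\|_1^2$. By Chebyshev's inequality, the eigenvalues of $\rho^{\otimes n}$ above $\exp(-nS(\sigma_w)+2\sqrt n\|w\|_1)$ have total weight at most $1/4$. Since $\varepsilon\sqrt n\ge20$, it follows that
$$
\operatorname{rank}Q_{w,t}\ge\Delta_w:=\tfrac14e^{nS(\sigma_w)}\kappa_w .
$$

A joint eigenbasis of $\Gamma$ has $2qk_w$ vectors associated with each $w\ne0$. Each has eigenvalue $t\theta(w)$ for some $t\in[0,1]$. We assign their images one at a time, in order of nondecreasing $\Delta_w$.

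Choose each image to be a unit vector in the range of the corresponding $Q_{w,t}$. Require it to be orthogonal to $v'$, $A_jv'$ and $A_j^2v'$ for every $j$ and every earlier image $v'$. By Lemma 5.1 and (10), the number of linear constraints is at most
$$
(2M+1)\sum_{w'\ne0:\ \Delta_{w'}\le\Delta_w}2qk_{w'}
\ \le\ 8q(2M+1)\,\Delta_w\sum_{w'\ne0}\kappa_{w'}^3\ <\ \Delta_w .
$$
So the choice is always possible.

The images are orthonormal. For fixed $j$, the error vectors $(A_j-z_j)v$ are also mutually orthogonal, because $v$ is orthogonal to $(A_j-z_j)(A_j-z'_j)v'$ for every earlier $v'$. Hence (11) bounds the operator norm of $A_jW-W\Gamma_j$. ∎

### 5.3 Absorption

For tuples on spaces of equal dimension, write $X\sim_\eta X'$ if some unitary $U$ satisfies $\|UX_jU^\dagger-X'_j\|\le\eta$ for all $j$.

**Lemma 5.3.** Let $P$ be a projection on $\mathcal L$ with $\|[P,Z_j]\|\le\eta$ for all $j$. Then $(PZ_jP|_{P\mathcal L}\oplus\Gamma_j)_j$ is within $2\eta+\varepsilon$ of a commuting Hermitian tuple.

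*Proof.* The space $\mathcal L'=\mathcal S+P\mathcal S$ is invariant under $P$ and every $Z_j$. Its dimension is at most $2\dim\mathcal S$, and each $Z_j$ vanishes on its orthogonal complement. Let $Z'$ be the restriction of $Z$ to $\mathcal L'$. Let $X$ and $X'$ be the compressions of $Z'$ to $P\mathcal L'$ and $(I-P)\mathcal L'$. Then $Z'\sim_\eta X\oplus X'$.

The zero blocks of $\Gamma$ suffice to pad each copy of $\mathcal S$ to the dimension of $\mathcal L'$. So, after setting aside a zero summand, our tuple is $X\oplus\bigoplus_{i=1}^q\frac iqZ'$. Now
$$
\begin{aligned}
X\oplus\bigoplus_{i=1}^q\tfrac iqZ'
&\ \sim_\eta\ X\oplus\bigoplus_{i=1}^q\big(\tfrac iqX\oplus\tfrac iqX'\big)
\ \sim_{1/q}\ X\oplus\bigoplus_{i=1}^q\big(\tfrac{i-1}qX\oplus\tfrac iqX'\big)\\
&\ \sim_0\ 0_{P\mathcal L'}\oplus\bigoplus_{i=1}^q\tfrac iq(X\oplus X')
\ \sim_\eta\ 0_{P\mathcal L'}\oplus\bigoplus_{i=1}^q\tfrac iqZ' .
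\end{aligned}
$$
The last tuple commutes. ∎

*Proof of Theorem 1.2.* Let $Q=I-WW^\dagger$, and let $A'_j$ be the compression of $A_j$ to the range of $Q$. Lemma 5.2 gives $\|QA_jW\|\le\varepsilon$ and $\|W^\dagger A_jW-\Gamma_j\|\le\varepsilon$. Hence
$$
A\sim_{2\varepsilon}A'\oplus\Gamma .
$$

Let $V'$ be the restriction of $V$ to the range of $Q$. By Lemma 5.1 and the bound on $QA_jW$, we have $\|Z_jV'-V'A'_j\|\le C\varepsilon$. Thus $P=V'V'^\dagger$ satisfies $\|[P,Z_j]\|\le C\varepsilon$, and
$$
A'\sim_{C\varepsilon}PZP|_{P\mathcal L}.
$$

Lemma 5.3 now shows that $A$ is within $C\varepsilon$ of a commuting Hermitian tuple. Every identification was unitary, so this tuple acts on $\mathcal H^{\otimes n}$. The only requirement was $n\ge Cm(\varepsilon)$, and rescaling $\varepsilon$ proves the theorem. ∎

## 6 Lower bound and consequences

### 6.1 Anticommuting observables

*Proof of Theorem 1.3.* Let $Y_j$ be commuting approximants. Let $\phi$ be the $n$-th tensor power of a unit eigenvector of $iE_1E_2$. Both $E_1$ and $E_2$ have mean zero in that eigenvector, so
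$$
\|A_1\phi\|=\|A_2\phi\|=n^{-1/2},\qquad|\operatorname{Im}\langle A_1\phi,A_2\phi\rangle|=1/n .
$$
Since $\langle Y_1\phi,Y_2\phi\rangle$ is real, $1/n\le2\varepsilon n^{-1/2}+\varepsilon^2$. Therefore
$$
n\varepsilon^2\ge(\sqrt2-1)^2>1/6. \tag{12}
$$

Anticommutation gives $\|\sum_jc_jA_j\|\le\|c\|_2$ for real $c$. So every unit vector $v$ satisfies $\sum_j\langle v,A_jv\rangle^2\le1$. If $v$ is a joint eigenvector of the $Y_j$ with eigenvalues $y_j$, then $|y_j-\langle v,A_jv\rangle|\le\varepsilon$. The list $\{j:y_j\ge2\varepsilon\}$ therefore has at most $\varepsilon^{-2}$ elements.

Choose $J$ uniformly, and measure the $Y_j$ on $\rho_J^{\otimes n}$, where $\rho_j=(I+9\varepsilon E_j)/d$. By (12),
$$
\mathbb E\,(y_J-9\varepsilon)^2\le(\varepsilon+n^{-1/2})^2\le(3.5\varepsilon)^2 .
$$
So $J$ is on the list with probability at least $3/4$. An independent uniform index is on it with probability at most $1/(M\varepsilon^2)$. Data processing and Holevo's bound give
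$$
\tfrac34\log(M\varepsilon^2)-\log2\ \le\ I(J:y)\ \le\ n\big(\log d-S(\rho_1)\big)\ \le\ 81\,n\varepsilon^2 .
$$
Together with (12), this proves the theorem. ∎

### 6.2 Linear spaces and lattices

*Proof of Corollary 1.4.* The operator-norm unit ball of $\mathcal E$ has a $1/2$-net of size at most $5^p$. Apply Theorem 1.2 to this net with accuracy $\varepsilon/4$, and choose a joint eigenbasis of the approximants. Let $O(E)$ be the off-diagonal part of $\bar E^{\{1,\dots,n\}}$ in this basis. The map $O$ is linear, and $\|O(E)\|\le\varepsilon/2$ on the net. Its norm on $\mathcal E$ thus satisfies $\|O\|\le\varepsilon/2+\|O\|/2$. ∎

*Proof of Corollary 1.5.* Let $s$ be the side of $\Lambda$. Put $b=\lceil4\nu R/\varepsilon\rceil$, $t=\lfloor s/b\rfloor$ and $b'=\lfloor s/t\rfloor\ge b$. Place $t^\nu$ disjoint cubes of side $b'$ in $\Lambda$. They miss at most a fraction $\nu/b$ of the spins. Deleting the translates that do not lie inside one cube changes each $H_j$ by at most $\nu R/b+\nu/b\le\varepsilon/2$.

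What remains is the average, over the $t^\nu$ cubes, of one Hermitian contraction on a cube. The hypothesis gives $t^\nu\ge n_0(M,\varepsilon/2)$ when $C_\nu$ is large. Apply Theorem 1.2 with each cube as a site, and extend the approximants by the identity on the uncovered spins. ∎
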